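\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Counting frequent change-points that cannot be located:\\ exact minimax exponents and oracle selection along a solution path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees for estimating the number $N$ of change-points in a noisy sequence of length $T$ need the energy of each change (its local signal-to-noise ratio) to diverge. They therefore exclude signals with short segments and moderate jumps. This article shows that in Gaussian noise such change-points can be counted, even though no method can locate them all. If every change-point has energy at least $\lambda$, where $(\log T)^{-1/2}\ll\lambda\ll(\log T)^{1/2}$, then the minimax error in estimating $N$ is
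\[
T\exp\{-(1+o(1))\,\lambda\sqrt{\log T}\}.
\]
This error is attained for arbitrary multiscale signals, with no knowledge of $\lambda$ or the noise level. For signals with minimum spacing $\delta$ and a common minimum jump size, the same law holds with $T/\delta$ in place of $T$, and it is attained by an adaptive lower confidence bound for $N$. The two classes differ in how frequent the changes must be. At fixed energy, $(T/\delta)^{0.51}$ well-spaced change-points can be counted with vanishing relative error, but $T^{0.99}$ multiscale ones cannot. Finally, we show how to select, along any nested solution path, a model whose number of missed and spurious change-points is within $o(T)$ of the best on the path.
\end{abstract}

\section{Introduction}

The number of regimes in a data sequence is the most basic summary of a change-point analysis, and most segmentation methods must decide on it before they return anything else. We study it in the model
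\begin{equation}\label{eq:model}
X_t=f_t+\varepsilon_t,\qquad t=1,\ldots,T,
\end{equation}
where the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables, $\sigma$ is unknown, and $f$ is a deterministic step signal with $N$ change-points.

Fryzlewicz (2020) showed that most available procedures miss nearly all the change-points when these are frequent. The remedy proposed there is a complete solution path, Wild Binary Segmentation 2 (WBS2), together with the Steepest Drop to Low Levels (SDLL) rule for choosing a model on it. The running example has a jump at every fifth observation, and success is measured mainly by the size of $\hat N-N$. The accompanying theory, however, assumes spacings proportional to $T$ and hence a bounded $N$; see also Lund and Shi (2020). Three questions about the frequent regime remain.
\begin{enumerate}
\item How accurately can $N$ be estimated when no individual change-point is significant?
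\item How frequent must the change-points be for this to be possible?
\item Can the best model on a solution path be identified in this regime?
\end{enumerate}

One large body of work concerns exact recovery of $N$. It goes back to Yao (1988) and includes Frick, Munk and Sieling (2014), Wang, Yu and Rinaldo (2020), Cho and Kirch (2022) and Verzelen et al.\ (2023). A change-point at distance $\ell$ from its nearest neighbour is required to have energy of order at least $\sqrt{\log(T/\ell)}$, and this order is in general necessary for exact recovery. Jang and Walther (2024) obtain sharp constants for detection. Control of the false discovery rate (Li, Munk and Sieling, 2016; Davis and Walther, 2026) can improve the constants, but the guarantees still need diverging energy.

A second line of work gives lower confidence bounds for $N$ (Frick et al., 2014; Fryzlewicz, 2024; Hore and Ramdas, 2026). We know of no result showing that any of them is close to $N$ at bounded energy. A third chooses the model size from the data, by slope heuristics (Birg\'e and Massart, 2007), cross-validation (Arlot and Celisse, 2011; Pein and Shah, 2021) or marginal likelihood (Du, Kao and Kou, 2016). The theory for these methods concerns quadratic risk or strong signals.

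The closest work in technique is on counting the non-zero means of independent Gaussian variables. Cai, Jin and Low (2007), Jin (2008) and Carpentier and Verzelen (2019) show that this is possible without identifying them. The last two papers use unbiased estimates of band-limited approximations to an indicator function. Wu and Yang (2019) use Chebyshev polynomials for the related problem of support size, where errors of the form $\exp(-c\sqrt{\log})$ appear. We borrow these ideas, and the moment-matching method for lower bounds (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

In model (\ref{eq:model}), however, there is no given list of means to count. A change-point has its full energy only in a contrast adapted to its unknown position and spacing. It affects many other contrasts too, as do its neighbours, and it must be counted exactly once. Differencing the data discards a factor $\sqrt\ell$ of the energy.

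This paper answers the three questions by two constructions that overcome this difficulty. The first is a telescoping sum over scales, which gives a nearly unbiased estimate of the indicator that $t$ is a change-point. The second treats $N$ as a bound on the rank of a tridiagonal matrix. Both attain the exact constant in the exponent of the minimax error. We also find an obstruction that is specific to change-points: a small step can be concealed at the edge of a short spike. It makes multiscale signals much harder to count than well-spaced ones.

Section \ref{sec:motiv} defines the signal classes and shows the limits of segmentation at bounded energy. Section \ref{sec:count} introduces the estimators and establishes their optimality. Section \ref{sec:path} treats solution paths, and Section \ref{sec:disc} is a brief discussion. All proofs are in the Appendix.

\section{Motivation}\label{sec:motiv}

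\subsection{Signal classes}

Write $d_t=f_{t+1}-f_t$, $\cC=\{t:d_t\ne0\}$ and $N=|\cC|$. For $t\in\cC$, let $\ell_t$ be the distance from $t$ to the nearest other element of $\cC\cup\{0,T\}$. The \emph{energy} of $t$ is $\sigma^{-1}|d_t|\sqrt{\ell_t/2}$, the standardised value of the widest symmetric CUSUM contrast that isolates $t$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$\ell_t\ge2$ for all $t\in\cC$.
\end{assumption}

It is needed only to estimate $\sigma$. We place no upper bound on the size of the jumps.

\begin{defin}
The multiscale class $\cM(\lambda)$ consists of the signals whose change-points all have energy at least $\lambda$. For an integer $\delta\ge2$, the well-spaced class $\cH(\delta,\lambda)\subset\cM(\lambda)$ consists of the signals with $\ell_t\ge\delta$ and $|d_t|\ge\sigma\lambda\sqrt{2/\delta}$ for all $t\in\cC$.
\end{defin}

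The class $\cH$ expresses the minimum-spacing and minimum-jump conditions of Fryzlewicz (2020), now with arbitrary $\delta$. The class $\cM$ allows short segments with large jumps alongside long segments with small ones, as advocated by Cho and Kirch (2020) in their discussion of that paper.

We write $L=\log T$ and $n=T/\delta$. The letters $\xi,\zeta$ denote independent standard Gaussian vectors. Constants $C,c$ are absolute unless subscripted, and may change from line to line.

\subsection{Limits of segmentation at bounded energy}

Fix a tolerance $\Delta\ge0$ with $2\Delta<\min_t\ell_t$. For a candidate set $\hat\cC$, let $\hat\cC^{\Delta}$ be the set of points of $\{1,\ldots,T-1\}$ within distance $\Delta$ of it. No candidate is within $\Delta$ of two change-points, so the total number of missed and spurious change-points is
\begin{equation}\label{eq:loss}
\Lambda(\hat\cC)=N+|\hat\cC|-2\,|\cC\cap\hat\cC^{\Delta}|.
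\end{equation}

\begin{prop}\label{prop:limits}
\begin{enumerate}
\item[(i)] Let $f$ be the {\tt extreme.teeth} signal of Fryzlewicz (2020), five zeros followed by five ones, repeated to length $T$. Fix $\sigma>0$. Then WBS2.SDLL with its default settings returns $\hat N=0$ with probability tending to one.
\item[(ii)] If $2\Delta<\delta$, every estimator $\hat\cC$ satisfies
\[
\sup_{f\in\cH(\delta,\lambda)}\E\Lambda(\hat\cC)\ge(\lfloor n/2\rfloor-1)\,P\{N(0,1)>\lambda/2\}.
\]
\end{enumerate}
\end{prop}

Thus the success of SDLL on this example at $T=1000$ does not persist as the signal is lengthened. More generally, at fixed energy any segmentation makes a number of mistakes proportional to $n$ in the worst case. The estimators below do not segment the data.

\section{Counting change-points without locating them}\label{sec:count}

\subsection{Three tools}

\emph{Unbiased estimation.} Let $\Phi$ be entire on $\mathbb C^T$ and real on $\mathbb R^T$, with at most exponential growth. Following Stefanski (1989), put $\Phi^\sharp(x)=\E\Phi(x+\ii\zeta)$. With $Z=(\xi+\ii\zeta)/\sqrt2$,
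\begin{equation}\label{eq:sharp}
\E\Phi^\sharp(f+\xi)=\Phi(f),\qquad \E\{\Phi^\sharp(f+\xi)^2\}=\E|\Phi(f+Z)|^2.
\end{equation}
The second identity is the isometry of Bargmann (1961). Both follow by Taylor expansion at $f$, since $\sharp$ sends monomials to Hermite polynomials.

\medskip\noindent
\emph{A Chebyshev function.} For $\tau,b\ge0$, we use the even entire function of van der Maas (1954),
\[
F_{\tau,b}(v)=\frac{\cos(\tau\sqrt{v^2-b^2})}{\cosh(\tau b)}.
\]
Since $2(\im\sqrt w)^2=|w|-\operatorname{Re}w$, any complex numbers $z_j$ satisfy
\begin{equation}\label{eq:root}
\Big|\im\Big(\sum_j z_j^2\Big)^{1/2}\Big|\le\Big\{\sum_j(\im z_j)^2\Big\}^{1/2}.
\end{equation}
In particular $|\im\sqrt{z^2-b^2}|\le|\im z|+b$, and therefore
\begin{equation}\label{eq:F}
F_{\tau,b}(0)=1,\qquad|F_{\tau,b}(z)|\le e^{\tau|\im z|},\qquad|F_{\tau,b}(v)|\le2e^{-\tau b}\ \text{ for real }|v|\ge b.
\end{equation}

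\medskip\noindent
\emph{The noise level.} The usual median absolute deviation (MAD) estimator is biased when jumps are frequent. We use a quantile version of the lag-one and lag-two correction of Kov\'acs, Li and B\"uhlmann (2020); see also Hao, Niu and Xiao (2021). Let
\[
\Gamma(x)=\frac1{T-2}\sum_{t=1}^{T-2}\Big(1\{|X_{t+1}-X_t|\le x\}+1\{|X_{t+2}-X_{t+1}|\le x\}-1\{|X_{t+2}-X_t|\le x\}\Big).
\]
Divide $\inf\{x:\Gamma(x)\ge1/2\}$ by the median of $|N(0,2)|$, and round down to the grid $\{e^{j/\sqrt T}:j\in\mathbb Z\}$. Call the result $\hat\sigma$.

\begin{lemma}\label{lem:sigma}
For each $\alpha\in(0,1)$ there are constants $C_\alpha,C'_\alpha,T_\alpha$ such that the following holds for $T\ge T_\alpha$ and all $f,\sigma$. Let $\Sigma$ be the set of grid points $s$ with $|\log(s/\sigma)|\le C_\alpha/\sqrt T$. Then $P_{f,\sigma}(\hat\sigma\notin\Sigma)\le\alpha$. Moreover, for any events $B_s$, which may involve independent randomisation,
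\[
P_{f,\sigma}(B_{\hat\sigma})\le\alpha+C'_\alpha\max_{s\in\Sigma}P_{f,s}(B_s)^{1/2}.
\]
\end{lemma}

The lemma reduces each upper bound below to the case of known $\sigma$.

\subsection{Multiscale signals}

\subsubsection{Construction of the change-point scores}

Fix a small $\kappa>0$ and put $\tau=(1-\sqrt\kappa)\sqrt L$. For an integer $1\le a\le\kappa^3L$, let $b=a/\tau$ and
\[
W(v)=F_{\tau,b}(v)\,F_{\kappa\tau,\,b/\kappa}(v)\,\frac{\sin(\kappa\tau v)}{\kappa\tau v},\qquad G(q)=W(\sqrt q).
\]
The function $G$ is entire because $W$ is even. Define radii $r_0=0$, $r_1=1$, $r_{k+1}=\lceil(1+\kappa)r_k\rceil$, and let $K$ be the first index with $r_K\ge e^a$. For a position $r_K\le t\le T-r_K$ and a vector $y$, set
\[
D_k=\frac{1}{\sqrt{2(r_k-r_{k-1})}}\sum_{r_{k-1}<i\le r_k}(y_{t+i}-y_{t+1-i}),\qquad Q_k=\sum_{j\le k}D_j^2,\qquad Q_0=0.
\]
The contrasts $D_k$ are orthonormal. Let $R_k$ be the residual sum of squares of $y$ after fitting one constant on $(t-r_k,t]$ and another on $(t,t+r_k]$. We regard $R_k$ as a polynomial in $y$. With $\gamma_k=\kappa^4/\sqrt{r_k}$, the \emph{score} at $t$ is
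\begin{equation}\label{eq:score}
\Phi_t(y)=\sum_{k=1}^K\sqrt{r_k-r_{k-1}}\;D_1\,\frac{G(Q_{k-1}+\gamma_kR_k)-G(Q_k+\gamma_kR_k)}{D_k}.
\end{equation}
It is entire, since $Q_k=Q_{k-1}+D_k^2$. For the remaining $t$, put $\Phi_t=0$.

The factor $D_1$ makes $\Phi_t(f)$ vanish when $t\notin\cC$. When $t\in\cC$, the terms with $r_k\le\ell_t$ telescope to nearly one, whatever the value of $\ell_t$. The later terms are errors, and they are magnified by $\sqrt{r_k}$. The role of $\gamma_kR_k$ is to suppress them whenever the window holds more than about $\sqrt{r_k}$ change-points. This is just enough to offset the magnification, and it does not change the leading exponent of the variance.

Let $A_1\subseteq\cdots\subseteq A_m\subseteq\{1,\ldots,T-1\}$ be the sets in which we wish to count. To estimate $N$ alone, take the single set $\{1,\ldots,T-1\}$. Put
\[
S_a(A)=\sum_{t\in A}\Phi_t^\sharp(X/\hat\sigma),\qquad e_a=B_\kappa\,a\,e^{-a}\,T,
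\]
where $B_\kappa$ is a sufficiently large constant. Following Lepski (1990), let $\hat a$ be the largest $a$ such that $\max_j|S_a(A_j)-S_{a'}(A_j)|\le2e_{a'}$ for all $a'\le a$. The estimate $\hat N(A_j)$ is $S_{\hat a}(A_j)$, clipped to $[0,T]$.

\subsubsection{Theoretical properties of the scores}

\begin{theorem}\label{th:multi}
For each $\beta\in(0,1)$ there are $\kappa,c_\beta,C_\beta>0$ such that, with probability tending to one,
\[
\max_{j\le m}\big|\hat N(A_j)-|\cC\cap A_j|\big|\le C_\beta\,T\exp\{-(1-\beta)\lambda\sqrt{\log T}\}.
\]
The convergence is uniform over $\sigma>0$, $0<\lambda\le c_\beta\sqrt{\log T}$, $f\in\cM(\lambda)$ and all deterministic nested families $(A_j)$.
\end{theorem}

If $N$ is proportional to $T$, the theorem gives $\hat N/N\to1$ as soon as $\lambda^2\log T\to\infty$. Exact recovery needs $\lambda^2$ of order $\log T$, so the two thresholds differ by a factor of $\log^2T$. In particular, the change-points of {\tt extreme.teeth} are counted with vanishing relative error at every fixed noise level.

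\subsection{Well-spaced signals}

\subsubsection{A rank inequality and the resulting confidence bound}

The scores work at the resolution of single observations, which is wasteful when $\delta$ is large. Our second estimator works at a resolution close to $\delta$. For an integer span $1\le w\le T$, define
\[
L_w=4+\log(T/w),\qquad h=\lceil w/L_w\rceil,\qquad m=w-2h+2.
\]
For $j\in\mathbb Z$, let $g_t(j)=\cos\{\pi(t-jh)/(2h)\}$ if $|t-jh|<h$, and $g_t(j)=0$ otherwise. Each $g_t$ is a unit vector supported on at most two consecutive indices. The tridiagonal matrix
\[
J(y)=\sqrt{m/2}\,\sum_{t=1}^{T-1}(y_{t+1}-y_t)\,g_tg_t^\top
\]
satisfies $\operatorname{rank}J(f)\le N$ for every $f$. Let $U_j=(J_{j,j-1},J_{jj},J_{j,j+1})$. Let $V_j$ be $\sqrt{m/2}$ times the mean of the $m$ values of $y$ starting at $jh+h$, minus $\sqrt{m/2}$ times the mean of the $m$ values ending at $jh-h+1$. We use only those $j$ for which these two arms lie in $[1,T]$. For $\tau,b\ge0$, put
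\[
\psi(v)=\frac{1-F_{\tau/2,b}(v)}{v},\qquad
\Psi_j=2\psi(V_j)J_{jj}-\psi(V_j)^2\sum_{|l-j|\le1}J_{jl}^2,\qquad
M_j=1+\frac{\|U_j\|}{1+|V_j|}.
\]
Let $B$ be the matrix whose $j$th row is $\psi(V_j)$ times that of $J$, evaluated at $f$, with the unused rows set to zero. If $s_i$ are its singular values, then
\begin{equation}\label{eq:rank}
\sum_j\Psi_j(f)=2\operatorname{tr}B-\|B\|_F^2\le\sum_i(2s_i-s_i^2)\le\operatorname{rank}B\le N.
\end{equation}
This holds even when $(w,\tau,b)$ is badly chosen, so we can maximise over these parameters.

Let $w$ range over the values $w_1=1$, $w_{i+1}=\lceil w_i(1+1/L_{w_i})\rceil$ that do not exceed $T$. Let $\tau$ and $b$ range over the multiples of $L_w^{-1/2}$ in $[0,L_w^{1/2}]$. Define
\[
\underline N=\max_{w,\tau,b}\Big\{\sum_j\Psi_j^\sharp(X/\hat\sigma)-A\,L_w^{12}\sqrt{T/w}\;e^{\tau^2/2}\max_jM_j(X/\hat\sigma)^2\Big\}_+,
\]
where a span with no usable $j$ contributes zero. By Gaussian integration by parts, $\Psi_j^\sharp$ is an explicit expression in $\psi^\sharp$, $(\psi^2)^\sharp$ and their first two derivatives. Computing $\underline N$ therefore takes $O(T\log^4T)$ arithmetic operations and evaluations of univariate integrals.

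\subsubsection{Theoretical properties of the confidence bound}

\begin{theorem}\label{th:spaced}
For each $\alpha\in(0,1)$ there are constants $A,C_\alpha,T_\alpha$ such that, for $T\ge T_\alpha$ and all $f,\sigma$, the following statements hold together with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] $\underline N\le N$.
\item[(ii)] If $f\in\cH(\delta,\lambda)$ with $\lambda\le\sqrt{\log n}$, then
\[
N-\underline N\le C_\alpha\min_{0\le\tau\le\sqrt{\log n}}\Big\{Ne^{-\tau\lambda}+(4+\log n)^{16}\sqrt n\,e^{\tau^2/2}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (i) needs no condition on the energies. Taking $\tau^2=\beta\log n$ in (ii) shows that the relative error vanishes if $n\to\infty$, $N\ge n^{1/2+\beta}$ and $\lambda^2\log n\to\infty$.

The exponent $1/2$ cannot be lowered at fixed $\lambda$, by a standard calculation. Place a bump of width $\delta$ and height $\sigma\lambda\sqrt{2/\delta}$ in each of $\lfloor n/3\rfloor$ slots, independently with probability $p$. The $\chi^2$ divergence from pure noise is $\{1+p^2(e^{2\lambda^2}-1)\}^{\lfloor n/3\rfloor}-1$, which vanishes if $np=o(\sqrt n)$.

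\subsection{Optimality, and how frequent the change-points must be}

\begin{theorem}\label{th:lower}
Let $\tilde N$ be any estimator. It may depend on $\sigma$ and on the parameters of the class.
\begin{enumerate}
\item[(i)] If $n\to\infty$ and $0<\lambda=o(\sqrt{\log n})$, then
\[
\sup_{f\in\cH(\delta,\lambda)}P\Big(|\tilde N-N|\ge\frac n{10}\exp\{-\lambda(\sqrt{\log n}+\lambda+1)\}\Big)\ge\frac12-o(1).
\]
\item[(ii)] If $\lambda>0$ is fixed, $T\to\infty$ and $\sqrt T\le\bar N\le T\exp(-25\lambda\sqrt{\log T})$, then
\[
\sup_{f\in\cM(\lambda):\ \bar N/2\le N\le\bar N}P\big(|\tilde N-N|\ge\bar N/100\big)\ge\frac12-o(1).
\]
\end{enumerate}
\end{theorem}

For a class of signals, let $\mathcal R$ be the infimum of those $r$ for which some estimator has $P(|\tilde N-N|>r)\le1/4$ throughout the class. Combine Theorem \ref{th:multi}, Theorem \ref{th:spaced} with $\tau=(1-\beta)\sqrt{\log n}$, Theorem \ref{th:lower}(i) and the inclusion $\cH(2,\lambda)\subset\cM(\lambda)$. Letting $\beta$ decrease to zero gives our main result.

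\begin{corollary}
Whether or not $\sigma$ is known,
\begin{align*}
\mathcal R\{\cM(\lambda)\}&=T\exp\{-(1+o(1))\lambda\sqrt{\log T}\}&&\text{if }(\log T)^{-1/2}\ll\lambda\ll(\log T)^{1/2},\\
\mathcal R\{\cH(\delta,\lambda)\}&=n\exp\{-(1+o(1))\lambda\sqrt{\log n}\}&&\text{if }(\log n)^{-1/2}\ll\lambda\ll(\log n)^{1/2}.
\end{align*}
If $\lambda^2\log T$ (respectively $\lambda^2\log n$) stays bounded as $T$ (respectively $n$) grows, the minimax error is of the trivial order $T$ (respectively $n$).
\end{corollary}

The corollary covers all orders of energy between the point where counting becomes possible and the point where the theory of exact recovery begins.

Theorem \ref{th:lower}(ii) answers the second question of the Introduction. At fixed energy, multiscale change-points can be counted with vanishing relative error if $N\ge T\exp(-0.99\lambda\sqrt{\log T})$, and cannot be if $\sqrt T\le N\le T\exp(-25\lambda\sqrt{\log T})$. For well-spaced signals, slightly more than $\sqrt n$ change-points suffice. The reason for the difference is that a small step counts as a change-point when it stands alone, but adds nothing when it coincides with the edge of a spike. The total number of spikes can be estimated, but the number of steps that carry a spike cannot.

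\section{Model selection along a solution path}\label{sec:path}

Counting needs so little energy that a vanishing share of the information in the data is enough for it. We split the data by adding noise (Rasines and Young, 2023; Leiner et al., 2025). Take $\rho\in(0,1]$ and a simulated standard Gaussian vector $\xi'$, and proceed as follows.
\begin{enumerate}
\item Form $X'=X+\rho\hat\sigma\xi'$ and $X''=X-\rho^{-1}\hat\sigma\xi'$.
\item Apply any solution path algorithm, for example WBS2, to $X'$. Let $\hat\cC_0\subseteq\cdots\subseteq\hat\cC_{T-1}$ be its models.
\item Compute the estimates $\hat N(\hat\cC_k^\Delta)$ of Theorem \ref{th:multi} from $X''$, with $\hat\sigma\sqrt{1+\rho^{-2}}$ as the noise level.
\item Let $\hat k$ minimise $|\hat\cC_k|-2\hat N(\hat\cC_k^\Delta)$.
\end{enumerate}

\begin{theorem}\label{th:path}
Let $\beta,c_\beta,C_\beta$ be as in Theorem \ref{th:multi}, and let $\lambda'=\lambda\rho/\sqrt{1+\rho^2}\le c_\beta\sqrt{\log T}$. With probability tending to one, uniformly over $\sigma$, $f\in\cM(\lambda)$ and the algorithm in step 2,
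\[
\Lambda(\hat\cC_{\hat k})\le\min_k\Lambda(\hat\cC_k)+4C_\beta\,T\exp\{-(1-\beta)\lambda'\sqrt{\log T}\}.
\]
\end{theorem}

The oracle here refers to the path computed from $X'$. For fixed $\lambda$, take $\rho=(\log T)^{-1/4}$. The noise variance seen by the path algorithm then grows by a factor $1+o(1)$, and the excess loss is $o(T)$. When the spacings are bounded, this excess is negligible beside the worst-case loss in Proposition \ref{prop:limits}(ii). The path need not have a visible drop.

\section{Discussion}\label{sec:disc}

Frequent change-points make segmentation harder, but they make counting easier. The count is accurate far below the energy at which individual changes become significant, and the same scores estimate the number of correct detections in every model on a solution path.

The results are asymptotic. The constants $B_\kappa$ and $A$ and the logarithmic powers were chosen for the proofs, and we make no claim about performance in samples of moderate size. Gaussianity is used in an essential way in (\ref{eq:sharp}). We have not determined the exact constant in the frequency threshold for $\cM(\lambda)$, which lies between $1$ and $25$, or the minimax exponent when $\lambda$ is of exact order $\sqrt{\log T}$.

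\appendix
\section{Proofs}

{\bf Proof of Lemma \ref{lem:sigma}.}
By Assumption \ref{ass}, at most one of $d_t,d_{t+1}$ is non-zero. Hence one of the first two indicators in $\Gamma$ has the same expectation as the third, and the other involves pure noise. Thus $\E\Gamma(x)=P\{|N(0,2\sigma^2)|\le x\}$.

Split each of the three sums according to $t$ modulo $3$, which gives nine sums of independent terms. After symmetrisation, and conditionally on the data, the supremum of each over $x$ is bounded by the maximum modulus of a simple random walk. Doob's inequality gives $\E\sup_x|\Gamma(x)-\E\Gamma(x)|\le C/\sqrt T$. The first claim follows from Markov's inequality, since $|N(0,2)|$ has positive density at its median.

The set $\Sigma$ has at most $2C_\alpha+1$ elements. For $s\in\Sigma$, the second moment of $dP_{f,\sigma}/dP_{f,s}$ under $P_{f,s}$ is $\{1-(\sigma^2/s^2-1)^2\}^{-T/2}$. For large $T$ this is bounded in terms of $\alpha$. Apply the Cauchy--Schwarz inequality to each $P_{f,\sigma}(B_s)$ and sum over $\Sigma$. $\hfill\square$

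\bigskip\noindent
{\bf Proof of Theorem \ref{th:multi}.}
In Steps 1 and 2 the noise level is known and equals one, $a$ is fixed, and $T$ is large in terms of $\kappa$. Put $\tau'=(1+2\kappa)\tau$. By (\ref{eq:F}),
\begin{equation}\label{eq:Wc}
|W(z)|\le e^{\tau'|\im z|},\qquad|zW(z)|\le(\kappa\tau)^{-1}e^{\tau'|\im z|},
\end{equation}
and for real $v$,
\begin{equation}\label{eq:Wr}
\kappa\tau|vW(v)|\le2e^{-a}\ \text{ if }|v|\ge b,\qquad\kappa\tau|vW(v)|\le4e^{-2a}\ \text{ if }|v|\ge b/\kappa.
\end{equation}
Also $e^a\le r_K\le3e^a\le3T^{\kappa^3}$ and $K\le2+2a/\kappa$.

\medskip\noindent
\emph{Step 1: bias.} Suppose that all energies are at least $b\sqrt{1+\kappa}$. We show that
\begin{equation}\label{eq:bias}
\sum_t\big|\Phi_t(f)-1\{t\in\cC\}\big|\le C_\kappa\,a\,e^{-a}\,T.
\end{equation}
Positions $t\notin\cC$ contribute nothing. Positions within $r_K$ of the ends contribute at most $2r_K\le Te^{-a}$. For any other $t\in\cC$, let $k_*\ge1$ be the largest $k\le K$ with $r_k\le\ell_t$. For $k\le k_*$,
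\[
R_k=0,\qquad D_k=\sqrt{r_k-r_{k-1}}\,D_1,\qquad Q_k=r_kd_t^2/2.
\]
So the first $k_*$ terms of (\ref{eq:score}) add up to $1-G(Q_{k_*})$. If $k_*=K$, the error is at most one, and there are at most $T/r_K\le Te^{-a}$ such $t$. If $k_*<K$, then $\ell_t<(1+\kappa)r_{k_*}$, so $Q_{k_*}\ge b^2$ and $|G(Q_{k_*})|\le2e^{-a}$.

Now let $k>k_*$ and $q=Q_{k-1}+\gamma_kR_k$, so that $q\ge\max(b^2,D_1^2)$. By (\ref{eq:root}) and (\ref{eq:Wc}), the function $x\mapsto G(q+x^2)$ has exponential type at most $\tau'$. By (\ref{eq:Wr}), it is bounded on $\mathbb R$ by $2e^{-a}/(\kappa\tau\sqrt q)$. Bernstein's inequality bounds its derivative on $\mathbb R$ by $\tau'$ times this quantity. The $k$th term of (\ref{eq:score}) therefore has modulus at most $C_\kappa\sqrt{r_k}\,e^{-a}$. If $\gamma_kR_k\ge b^2/\kappa^2$, the same argument gives the bound $C_\kappa\sqrt{r_k}\,e^{-2a}\le C_\kappa e^{-a}$.

It remains to count, for given $k$, the change-points $t$ with $\gamma_kR_k<b^2/\kappa^2$. Call them exceptional. Let $s_0=t$, and let $s_1<\cdots<s_p$ be the change-points in $(t,t+r_k]$. The intervals $(s_{2i-2},s_{2i}]$, $1\le i\le\lfloor p/2\rfloor$, are disjoint. On each of them, the squared distance of $f$ from any constant is at least the squared energy of $s_{2i-1}$. Thus $R_k\ge\lfloor p/2\rfloor b^2$, and an exceptional $t$ has $p\le2\kappa^{-6}\sqrt{r_k}+1$.

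Applying this to the leftmost exceptional point in a block of $r_k$ consecutive integers, we see that the block holds at most $C_\kappa\sqrt{r_k}$ exceptional points. There are therefore at most $C_\kappa T/\sqrt{r_k}$ in all. The $k$th error terms sum over $t$ to at most $C_\kappa Te^{-a}$, and summing over $k\le K$ gives (\ref{eq:bias}).

\medskip\noindent
\emph{Step 2: variance.} We show that, if $\kappa$ is below an absolute constant, then for every $f$ and $A$,
\begin{equation}\label{eq:var}
\operatorname{Var}S_a(A)\le|A|\,T^{1-\sqrt\kappa}.
\end{equation}
By (\ref{eq:sharp}), we must bound the terms of (\ref{eq:score}) at $y=f+Z$. Let $k\ge2$, and write $R_k(y)=y^\top\Pi y$, where $\Pi$ is an orthogonal projection. Choose a real unit vector $u$ in its range with $\Pi f=\|\Pi f\|u$. Then
\[
R_k(f+Z)=(\|\Pi f\|+u^\top Z)^2+R',\qquad R'=Z^\top(\Pi-uu^\top)Z.
\]
Put $H=H_1+H_2$, where
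\[
H_1=\Big\{\sum_{j\le K}(\im D_j)^2\Big\}^{1/2},\qquad H_2=\sqrt{\gamma_k}\,|u^\top Z|+\sqrt{\gamma_k|R'|}.
\]
Let $z$ be within $1/\tau$ of the complex segment $[0,D_k]$, and let $v^2=Q_{k-1}+\gamma_kR_k+z^2$. This is a sum of squares of complex numbers, one of which is $D_1$. Their imaginary parts have Euclidean norm at most $H'=H+1/\tau$. Hence $|\im v|\le H'$ by (\ref{eq:root}), and $|v|^2\ge\operatorname{Re}v^2\ge|D_1|^2-2H'^2$. By (\ref{eq:Wc}),
\[
|D_1W(v)|\le\{(\kappa\tau)^{-1}+2H'\}\,e^{\tau'H'}.
\]
Cauchy's estimate in $z$, on circles of radius $1/\tau$, now bounds the $k$th term by $C_\kappa\tau\sqrt{r_k}\,e^{(1+3\kappa)\tau H}$. The first term is $1-W(D_1)$, and it obeys the same bound with $H_2=0$.

The variable $\sqrt2H_1$ is the norm of a standard Gaussian vector in $\mathbb R^K$, so $\E e^{sH_1}\le\exp(s\sqrt K+s^2/4)$ for $s>0$. The variable $R'$ is a sum of at most $2r_k$ independent copies of $Z_1^2$, which is centred and subexponential. Hence $|R'|/\sqrt{r_k}$ has subexponential norm at most $C$. It follows that $H_2/\kappa^2$ has subgaussian norm at most $C$, so $\E e^{sH_2}\le2\exp(C\kappa^4s^2)$.

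Take $\mu=2(1+3\kappa)\tau$, and note that $\sqrt K\le4\kappa\tau$. H\"older's inequality with exponents $1+\kappa$ and $(1+\kappa)/\kappa$ gives
\[
\E e^{\mu H}\le2\exp\{\mu\sqrt K+(1+\kappa)\mu^2/4+C\kappa^3\mu^2\}\le2e^{(1+C\kappa)\tau^2}.
\]
The variables $\Phi_t^\sharp(X)$ at positions $2r_K$ or more apart are independent. Therefore
\[
\operatorname{Var}S_a(A)\le C_\kappa|A|\,r_K^2K^2\tau^2e^{(1+C\kappa)\tau^2}\le|A|\,T^{1-2\sqrt\kappa+C\kappa},
\]
which gives (\ref{eq:var}).

\medskip\noindent
\emph{Step 3: uniformity and adaptation.} Order the positions so that every $A_j$ is an initial segment. An initial segment is a disjoint union of dyadic blocks of this ordering, at most one of each size. By the Cauchy--Schwarz inequality and (\ref{eq:var}),
\[
\E\max_j|S_a(A_j)-\E S_a(A_j)|^2\le(1+\log_2T)^2\,T^{2-\sqrt\kappa}.
\]
So, outside an event of probability at most $CL^3T^{-\sqrt\kappa/3}$, these maxima are at most $T^{1-\sqrt\kappa/3}\le Te^{-a}$ for all $a$.

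Let $\lambda\le\kappa^3\sqrt L$ and $a_*=\lfloor(1-2\kappa)\tau\lambda\rfloor$. Work under $P_{f,s}$, with $s\in\Sigma$ in place of $\hat\sigma$. The energies are then at least $(1-\kappa)\lambda$, so Step 1 applies to every $a\le a_*$. For $B_\kappa$ large enough, each such $S_a$ has error at most $e_a$ on all the $A_j$.

The sequence $e_a$ is decreasing. If $a_*\ge1$, it follows that $\hat a\ge a_*$ and that the error of $S_{\hat a}$ is at most $3e_{a_*}$. If $a_*=0$, the error is at most $T$ by clipping. Choose $\kappa$ small enough that $(1-2\kappa)(1-\sqrt\kappa)>1-\beta$. Both cases then give the stated bound, and Lemma \ref{lem:sigma}, with $\alpha$ arbitrarily small, completes the proof. $\hfill\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{th:spaced}.}
By Lemma \ref{lem:sigma}, it suffices to work under $P_{f,s}$ with $s\in\Sigma$ known, and to make the failure probability arbitrarily small by taking $A$ large. Rescale so that $s=1$.

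\medskip\noindent
\emph{Part (i).} We have $w(1-2/L_w)\le m\le w$ and $m/h\le L_w$. The functional $V_j$ has norm one. Summation by parts shows that each component of $U_j$ has at most $2h$ non-zero coefficients, each of modulus at most $\sqrt{m/2}\,\pi/(2h)$. Its norm is therefore at most $\sqrt{3L_w}$.

By (\ref{eq:F}), and Cauchy's estimate when $|z|\le1$, we have $|\psi(z)|\le C\sqrt{L_w}\,e^{\tau|\im z|/2}/(1+|z|)$. Hence, for real $x$,
\[
|\Psi_j(x+\ii\zeta)|\le CL_w\,M_j(x)^2\,e^{\tau|V_j(\zeta)|}\,(1+\|U_j(\zeta)\|)^2.
\]
Tilting the law of $\zeta$ by $e^{\pm\tau V_j}$ shifts it by a vector of norm $\tau\le\sqrt{L_w}$. Taking expectations thus gives $|\Psi_j^\sharp(x)|\le CL_w^3e^{\tau^2/2}M_j(x)^2$. We also have, for real $x$ and $y$,
\begin{equation}\label{eq:M}
M_j(x+y)\le M_j(x)\,(1+\|U_j(y)\|)\,(1+|V_j(y)|).
\end{equation}
Write $M=\max_jM_j$. By (\ref{eq:M}), $\Psi_j^\sharp(X)$ has $L^2$ norm at most $CL_w^4e^{\tau^2/2}M(f)^2$. There are at most $L_wT/w$ indices $j$, and each term is independent of all but $CL_w$ others. So $S=\sum_j\Psi_j^\sharp(X)$ has standard deviation at most $CL_w^5\sqrt{T/w}\,e^{\tau^2/2}M(f)^2$.

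For each integer $l\ge4$, there are at most $Cl^3$ triples $(w,\tau,b)$ with $L_w\in[l,l+1)$. By Chebyshev's inequality, outside an event of probability at most $CA_1^{-2}\sum_ll^{-3}$,
\[
|S-\E S|\le A_1L_w^8\sqrt{T/w}\,e^{\tau^2/2}M(f)^2\quad\text{for all triples.}
\]
Each span has at most $L_we^{L_w}$ indices $j$. By a Gaussian union bound, $(1+\|U_j(\varepsilon)\|)(1+|V_j(\varepsilon)|)\le A_1L_w^2$ for all $w$ and $j$, outside an event whose probability vanishes as $A_1\to\infty$. On the remaining event, (\ref{eq:M}) shows that $M(f)$ and $M(X)$ are within a factor $A_1L_w^2$ of each other. With $A=A_1^3$, the penalty in $\underline N$ is then at least $|S-\E S|$. Since $\E S\le N$ by (\ref{eq:sharp}) and (\ref{eq:rank}), part (i) follows.

\medskip\noindent
\emph{Part (ii).} Choose $w$ in the grid with $w\le\delta<w(1+1/L_w)$. Row $j$ of $J(f)$ vanishes unless some $t\in\cC$ has $|t-jh|<h$. Since $m+2h-2\le\delta$, such a $t$ is unique, and the two arms of $V_j$ lie in the two segments adjacent to $t$. With $v_t=d_t\sqrt{m/2}$, it follows that $V_j=v_t$ and $J_{jl}=v_tg_t(j)g_t(l)$. Thus $M(f)\le2$ and, because $\|g_t\|=1$,
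\[
\E S=\sum_{t\in\cC}\{2v_t\psi(v_t)-v_t^2\psi(v_t)^2\}=\sum_{t\in\cC}\{1-F_{\tau/2,b}(v_t)^2\}.
\]
For large $T$, $|v_t|\ge\lambda(1-4/L_w)$; this allows for the factor $\sigma/s$. Round this lower bound down to a grid point $b$, and round the given $\tau$ down to a grid point $\tau_0$. Then $\tau_0b\ge\tau\lambda-6$, so for the triple $(w,\tau_0,b)$ we have $\E S\ge N(1-4e^{6-\tau\lambda})$. On the event of part (i), $M(X)\le2A_1L_w^2$, and $\underline N$ is at least $\E S$ minus twice the penalty. Since $T/w\le2n$, part (ii) follows. $\hfill\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{th:lower}.}
Take $\sigma=1$, and let $\varphi$ be the standard normal density. In each part we construct two priors that are carried by the class with probability $1-o(1)$. The resulting laws of $X$ are at total variation distance $o(1)$, while the values of $N$ are separated, with probability $1-o(1)$, by more than twice the claimed error. The conclusion then follows by the usual testing argument.

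\medskip\noindent
\emph{Part (i).} Let $\tau=\sqrt{\log n}+\lambda+1$ and $a=\tau\lambda$. For $k\in\mathbb Z$, put
\[
\theta_k=\frac{\sqrt{a^2+\pi^2k^2}}{\tau}\ge\lambda,\qquad c_k=\frac{a\sinh a}{a^2+\pi^2k^2}.
\]
For $|\omega|\le\tau$, integrate $\cos(\omega\sqrt{u^2+\lambda^2})/\{(u^2+\lambda^2)\sin\tau u\}$ over the circles $|u|=(k+\frac12)\pi/\tau$. The integrals tend to zero as $k\to\infty$. Summing the residues at $\pm\ii\lambda$ and at the zeros of the sine gives
\begin{equation}\label{eq:interp}
\sum_k(-1)^kc_k\cos(\omega\theta_k)=1.
\end{equation}
The partial fraction expansion of $\coth$ gives $\sum_kc_k=\cosh a$. Let $p=\cosh^{-2}(a/2)\ge e^{-a}$, and let $[\theta]$ denote the uniform law on $\{-\theta,\theta\}$. Then
\[
\nu_0=p\,[0]+p\sum_{k\text{ odd}}c_k[\theta_k],\qquad\nu_1=p\sum_{k\text{ even}}c_k[\theta_k]
\]
are probability measures. By (\ref{eq:interp}), their Fourier transforms agree on $[-\tau,\tau]$. Since $pc_k=2a\tanh(a/2)/(a^2+\pi^2k^2)$, comparison with an integral gives $\int|\theta|^{3/4}d(\nu_0+\nu_1)\le C\lambda^{3/4}$.

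Let $q=(\nu_0-\nu_1)*\varphi$. Then $q=(\nu_0-\nu_1)*\chi$, where $\chi$ has Fourier transform $\min(e^{-\omega^2/2},e^{-\tau^2/2})$. Plancherel's theorem gives $\int(1+x^2)\chi^2\le C\tau e^{-\tau^2}$. By Minkowski's inequality,
\[
\int(1+|x|)^{3/2}q(x)^2\,dx\le C\tau(1+\lambda)^{3/2}e^{-\tau^2}.
\]
Let $\nu_*$ have density $\frac14(1+|\theta|-\lambda)^{-3/2}$ on $|\theta|\ge\lambda$, and put $\bar\nu_i=(\nu_i+\nu_*)/2$. Integrating over a unit interval of the support nearest to $x$ shows that $\nu_**\varphi(x)\ge ce^{-(\lambda+1)^2/2}(1+|x|)^{-3/2}$. Therefore the $\chi^2$ divergence between $\bar\nu_0*\varphi$ and $\bar\nu_1*\varphi$ is at most
\[
C\tau(1+\lambda)^{3/2}e^{(\lambda+1)^2/2-\tau^2}=o(1/n).
\]

Take $M=\lfloor n/2\rfloor-1$ consecutive blocks of length $2\delta$, and draw $\vartheta_1,\ldots,\vartheta_M$ independently from $\bar\nu_i$. Let $f$ equal $jY-\vartheta_j/\sqrt{2\delta}$ on the first half of block $j$, and $jY+\vartheta_j/\sqrt{2\delta}$ on the second. After the last block, let $f=(M+1)Y$. Choose the constant $Y=Y_T$ so large that $f\in\cH(\delta,\lambda)$ with probability $1-o(1)$.

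The $M$ mid-block CUSUM statistics are sufficient, and they are independent with law $\bar\nu_i*\varphi$. The two laws of $X$ are thus at distance $o(1)$. On the event just described, $N=2M$ under the prior with $i=1$. Under the prior with $i=0$, $N$ is $2M$ minus a $\mathrm{Bin}(M,p/2)$ variable. As $np\to\infty$, the separation is $(1+o_P(1))np/4$, which proves (i).

\medskip\noindent
\emph{Part (ii).} The notation in this part is local to it. Put
\[
D=\lceil8L\rceil,\quad R=1+32D^2,\quad J=\lceil L^5\rceil,\quad M=\lfloor\bar N/8\rfloor,\quad K=\lfloor T/(2M)\rfloor,\quad d=\lambda\sqrt{2/K}.
\]
For large $T$, $K\ge e^{25\lambda\sqrt L}\ge8J$. A Poisson tail bound gives
\begin{equation}\label{eq:tail}
\sum_{j>D}L^j/j!\le(e/8)^{8L}\le T^{-8}.
\end{equation}

\emph{Step 1: two laws for the spikes.} No polynomial of degree at most $D$ is within $1/8$ of $1/x$ throughout $[1,R]$. Indeed, by Markov's polynomial inequality its derivative would be at most $1/8$ in modulus, whereas $1/x$ falls by $1/2$ on $[1,2]$. By Hahn--Banach duality, there are probability measures $\pi'_0,\pi'_1$ on $[1,R]$ with equal moments up to order $D$ and $\int x^{-1}d(\pi_1'-\pi_0')\ge1/4$.

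As in Wu and Yang (2019), let $\pi_i$ be the measure $x^{-1}\pi_i'(dx)$, with the remaining mass placed at zero. The $\pi_i$ have mean one and equal moments up to order $D$, and $\pi_0\{0\}-\pi_1\{0\}\ge1/4$. Draw $x\sim\pi_i$, and include each of $1,\ldots,J$ in a set $S$ independently with probability $3x/J$. Let $\Pi_i$ be the law of $S$. Then
\begin{equation}\label{eq:S}
\E|S|=3\ \text{ under both laws},\qquad\Pi_0\{\emptyset\}-\Pi_1\{\emptyset\}\ge1/4-e^{-3}\ge1/5.
\end{equation}

On a window $\{1,\ldots,2K\}$, let $f_S$ be the step $d\,1\{t>K\}$ plus, for each $j\in S$, a spike of height $2\lambda$ at the two points $K+4(J+j)-3$ and $K+4(J+j)-2$. Write $P_S$ for the law of the data in the window.

Let $\mathcal L_j$ be the likelihood ratio of spike $j$ relative to $P_\emptyset$. Under $P_\emptyset$, the variables $\mathcal L_j-1$ are independent and centred, with variance $e^{8\lambda^2}-1$. Given $x$, the likelihood ratio of the window is $\prod_j\{1+(3x/J)(\mathcal L_j-1)\}$. Expanding this product and using the matching moments, we get for large $T$
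\begin{equation}\label{eq:ideal}
\Big\|\sum_S(\Pi_0-\Pi_1)\{S\}\,P_S\Big\|_1^2\le\sum_{j>D}\binom Jj\Big(\frac{3R}J\Big)^{2j}e^{8\lambda^2j}\le\sum_{j>D}\frac1{j!}\le T^{-8}.
\end{equation}

\emph{Step 2: concealing the step.} For $S\ne\emptyset$, the step in $f_S$ is too close to a spike to have energy $\lambda$. Let $I_S$ be the interval from $K+1$ to the point just before the first spike, so that $4J\le|I_S|\le8J$. Let $f_{S,\theta}$ be $f_S$ with its level on $I_S$ replaced by $\theta/\sqrt{|I_S|}$, and let $P_{S,\theta}$ be the corresponding law. Thus $f_S=f_{S,\theta_S}$, where $\theta_S=d\sqrt{|I_S|}$.

Put $\Theta=\{\theta:\sqrt2\lambda\le|\theta|\le\sqrt L\}$. For large $T$, the following signals have all their energies at least $\lambda$:
\begin{itemize}
\item $f_\emptyset$, which has one change-point;
\item $f_{S,0}$, which has $2|S|$ change-points;
\item $f_{S,\theta}$ with $\theta\in\Theta$, which has $2|S|+1$ change-points.
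\end{itemize}
Indeed, each spike edge has $\ell_t=2$ and a jump of at least $\lambda$, and the change-point of $f_{S,\theta}$ at $K$ has energy $|\theta|/\sqrt2$.

The Green function of $\mathbb C\setminus\Theta$ with pole at infinity is half that of $\mathbb C\setminus[2\lambda^2,L]$, evaluated at $\theta^2$. On the central gap it is at most $\operatorname{artanh}(\sqrt2\lambda/\sqrt L)$. Let $Q$ be a polynomial of degree at most $D$ with $|Q|\le1$ on $\Theta$. The Bernstein--Walsh inequality bounds $\log|Q|$ by $D$ times the Green function, so $|Q|\le e^{12\lambda\sqrt L}$ on $[-\sqrt L,\sqrt L]$ for large $T$. Markov's polynomial inequality then gives
\[
|Q(\theta_S)-Q(0)|\le\eta:=4\lambda\sqrt{J/K}\,D^2e^{12\lambda\sqrt L},\qquad\text{and}\qquad J\eta\to0.
\]
By the Hahn--Banach theorem, there is a signed measure $\omega_S$ on $\Theta$, of total variation at most $\eta$, such that $\int Q\,d\omega_S=Q(\theta_S)-Q(0)$ for all polynomials of degree at most $D$. In particular, its total mass is zero. The parameter $\theta$ is the coordinate of the mean along a unit vector, so the Hermite expansion of the likelihood ratio and (\ref{eq:tail}) give
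\begin{equation}\label{eq:repair}
\Big\|P_S-P_{S,0}-\int P_{S,\theta}\,\omega_S(d\theta)\Big\|_1\le3\Big(\sum_{j>D}L^j/j!\Big)^{1/2}\le3T^{-4}.
\end{equation}

\emph{Step 3: the priors.} Draw $S\sim\Pi_i$, and let $\mu_i$ be the law of the signal that equals $f_\emptyset$ if $S=\emptyset$ and $f_{S,0}$ otherwise. Let $\omega=\sum_{S\ne\emptyset}(\Pi_0-\Pi_1)\{S\}\,\omega_S$, viewed as a signed measure on the signals $f_{S,\theta}$. Its positive and negative parts $\omega^\pm$ have the same mass $\eta'\le\eta$. Define the probability measures
\[
\tilde\mu_0=\frac{\mu_0+\omega^+}{1+\eta'},\qquad\tilde\mu_1=\frac{\mu_1+\omega^-}{1+\eta'}.
\]
By (\ref{eq:ideal}) and (\ref{eq:repair}), the induced laws of the data in one window are within $7T^{-4}$ in $L^1$.

Concatenate $M$ independent windows drawn from $\tilde\mu_i$, raise the $j$th by $(j-1)d$, and continue the last level up to $T$. No change-points arise at the junctions, and the signal lies in $\cM(\lambda)$. The two laws of $X$ are within $7T^{-3}$ in $L^1$.

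The count in each window is at most $2J+1$. By (\ref{eq:S}) and $J\eta\to0$, its mean is $6+\Pi_i\{\emptyset\}+o(1)$. Since $M/J^2\to\infty$, we have $N=M(6+\Pi_i\{\emptyset\}+o_P(1))$. With probability $1-o(1)$, the two values lie in $[\bar N/2,\bar N]$ and differ by at least $(1-o(1))\bar N/40$. This proves (ii). $\hfill\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{th:path}.}
Work under $P_{f,s}$, with $s\in\Sigma$ in place of $\hat\sigma$. Then $X'$ and $X''$ are independent, and $X''$ follows (\ref{eq:model}) with known noise level $s\sqrt{1+\rho^{-2}}$ and energies at least $\lambda'\sigma/s$. Conditionally on $X'$ and on any randomness in the path algorithm, the sets $\hat\cC_k^\Delta$ are deterministic and nested. Step 3 of the proof of Theorem \ref{th:multi} applies to them with $\lambda'$ in place of $\lambda$. By (\ref{eq:loss}), the criterion that defines $\hat k$ differs from $\Lambda(\hat\cC_k)-N$ by at most twice the bound in that theorem, for every $k$. Its minimiser is therefore within four times that bound of the optimum. Lemma \ref{lem:sigma} completes the proof. $\hfill\square$

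\bigskip\noindent
{\bf Proof of Proposition \ref{prop:limits}.}

\emph{Part (i).} SDLL returns zero if every absolute CUSUM statistic is below $\tilde C\hat\sigma_{\rm MAD}\sqrt{2L}$, and the default constants satisfy $\tilde C\ge1.135$. No interval has greater probability under a shifted Gaussian law than the centred interval of the same length has under the centred law. The uniform bound on empirical distribution functions used in the proof of Lemma \ref{lem:sigma} then gives $\hat\sigma_{\rm MAD}\ge(1-o_P(1))\sigma$. The CUSUMs of the signal are at most $5$ in modulus, because sums of $f_t-1/2$ over intervals are at most $5/2$ in modulus.

It remains to show that the noise CUSUMs are at most $(1+o_P(1))\sigma\sqrt{2L}$. Fix a small $\beta>0$. Round the endpoints of each arm $I$ inwards to multiples of the largest power of two not exceeding $\max(1,\beta|I|)$. The shorter arm then has $O_\beta(T)$ possible values. Given the shorter arm, the longer has $O_\beta(L)$. By a union bound, the standardised contrasts between rounded arms are at most $(1+o_P(1))\sigma\sqrt{2L}$. Rounding changes a contrast by at most $C\sqrt\beta\max_I|I|^{-1/2}|\sum_{t\in I}\varepsilon_t|$, which is at most $3C\sigma\sqrt{\beta L}$ with probability tending to one. Let $\beta\to0$.

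\emph{Part (ii).} Use the blocks in the proof of Theorem \ref{th:lower}(i), with the $\vartheta_j$ independent and uniform on $\{0,\lambda\}$. Guess that $\vartheta_j=\lambda$ if $\hat\cC$ has a point within $\Delta$ of the middle of block $j$, and guess zero otherwise. Distinct wrong guesses give distinct missed or spurious change-points. Each guess is wrong with probability at least the Bayes error $P\{N(0,1)>\lambda/2\}$. $\hfill\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arlot, S. and Celisse, A. (2011). Segmentation of the mean of heteroscedastic data via cross-validation. \emph{Stat. Comput.} 21.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14.

Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138.

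Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. \emph{Ann. Statist.} 35.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47.

Cho, H. and Kirch, C. (2020). Discussion of Fryzlewicz (2020). arXiv:2006.14273.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.} 74.

Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Du, C., Kao, C.-L. M. and Kou, S. C. (2016). Stepwise signal extraction via marginal likelihood. \emph{J. Amer. Statist. Assoc.} 111.

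Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76.

Fryzlewicz, P. (2020). Detecting possibly frequent change-points: Wild Binary Segmentation 2 and steepest-drop model selection. \emph{J. Korean Statist. Soc.} 49. arXiv:1812.06880.

Fryzlewicz, P. (2024). Narrowest Significance Pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.} 119.

Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

Hore, R. and Ramdas, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.

Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. Preprint.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70.

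Kov\'acs, S., Li, H. and B\"uhlmann, P. (2020). Seeded intervals and noise level estimation in change point detection: a discussion of Fryzlewicz (2020). arXiv:2006.12806.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Li, H., Munk, A. and Sieling, H. (2016). FDR-control in multiscale change-point segmentation. \emph{Electron. J. Stat.} 10.

Lund, R. and Shi, X. (2020). Short communication: Detecting possibly frequent change-points: Wild Binary Segmentation 2. arXiv:2006.10845.

Pein, F. and Shah, R. D. (2021). Cross-validation for change-point regression: pitfalls and solutions. arXiv:2112.03220.

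Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.

van der Maas, G. J. (1954). A simplified calculation for Dolph--Tchebycheff arrays. \emph{J. Appl. Phys.} 25.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.} 14.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statist. Probab. Lett.} 6.

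\endgroup
\end{document}
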